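\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Averaging for Pair-Based STDP]{On the Averaging Principle for Stochastic Models with Pair-Based STDP: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the model of Robert and Vignoud for a single synapse with pair-based spike-timing dependent plasticity (STDP). Its input is Poisson, its plasticity curve is exponential, and its membrane potential is not reset after a spike. We give a short, self-contained proof that the synaptic weight converges to the solution of an averaged differential equation when the updates become small. The proof covers all sixteen pairing schemes of the model and any non-negative Lipschitz activation function, hence both excitatory and inhibitory synapses. It rests on a deterministic fact: the effect of one postsynaptic spike on the cumulated update is bounded by a function of the presynaptic spikes alone. Birkhoff's ergodic theorem and the error analysis of Euler's scheme then suffice. The argument also shows that the averaged drift is globally Lipschitz and that convergence holds on every bounded time interval.
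\end{abstract}

\maketitle

\section{Introduction}

In pair-based models of spike-timing dependent plasticity (STDP), a presynaptic spike and a postsynaptic spike together modify the weight of a synapse, by an amount that depends on the delay between them. A \emph{pairing scheme} specifies which pairs count, see~\cite{MDG}. Each modification is small, so the weight is usually studied through a differential equation in which the spiking activity has been averaged out~\cite{KGH}.

Robert and Vignoud~\cite{RV} use such an equation to classify the long-time behavior of a synapse between two neurons. Their analysis is justified by an \emph{averaging principle}, Theorem~1 of~\cite{RV}, for whose proof they refer to~\cite{RVavg,RVscal}.

That proof is written for a wider class of plasticity rules and uses occupation measures, in the spirit of Kurtz~\cite{Kurtz}. Since the firing rate and the updates are both unbounded, it requires in~\cite{RVavg} a monotone coupling, a truncation, estimates on interacting shot-noise processes and the tightness of unbounded additive functionals. The Harris ergodicity of the fast process is proved separately. Uniqueness of the limit is a further step, carried out in~\cite{RVscal} for a linear excitatory neuron. We know of no other proof for this model. Helson~\cite{Helson} treats a different STDP model by Kurtz's method. Kagan, Strickler and Villemonais~\cite{KSV} derive averaging results directly from ergodicity, for a slow variable whose limit is a pure jump process.

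Here we prove Theorem~1 of~\cite{RV} directly, for every pairing scheme of that paper and every non-negative Lipschitz activation function. There are three steps.
\begin{itemize}
\item Each presynaptic spike contributes to the weight through sums or maxima over the postsynaptic spikes. Adding or removing a postsynaptic spike therefore has a cost that can be bounded without knowing the other ones.
\item While the weight stays within $\delta$ of a value $w$, the postsynaptic spikes differ from those of the equilibrium at $w$ only by Poisson points of a stationary strip of width proportional to $\delta$, and by finitely many other points. The ergodic theorem bounds their total cost.
\item The weight therefore follows Euler's scheme for the averaged equation.
\end{itemize}
The second step also shows that the averaged drift is globally Lipschitz. As a result, the time horizon $S_0$, which is left unspecified in~\cite{RV}, can be taken infinite.

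The observation that shortens the proof is the first step. The other ideas are classical. Coupling point processes through a planar Poisson process, and counting the points on which they disagree, is the method of Br\'emaud and Massouli\'e~\cite{BM}. This construction and the stationary postsynaptic train also appear in~\cite{RVscal}, and the description of pairing schemes by sums over pairs is in~\cite{MDG,RVmod}. The strip plays the part of a bracket in the usual proof of the Glivenko--Cantelli theorem. Freezing the slow variable on short intervals goes back to Khasminskii, see Chapter~7 of~\cite{FW}, and the comparison with Euler's scheme is the ODE method of stochastic approximation~\cite{KY}.

\section{Theoretical analysis}

\subsection{Spike trains}

The \emph{noise} consists of two independent Poisson processes: the presynaptic train $\cN$, with rate $\lambda>0$ on $\R$, and a process $\cP$ with rate $1$ on $\R\times\R_+$. The first coordinate of a point of $\cP$ is its time. Almost surely, all times of $\cN$ and $\cP$ are distinct. We identify a locally finite set with its counting measure.

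Throughout the paper, the activation function $\beta:\R\to\R_+$ satisfies
\[
|\beta(x)-\beta(x')|\le L|x-x'|,\qquad x,x'\in\R.
\]
The excitatory and inhibitory synapses of~\cite{RV} correspond to $\beta(x)=(\nu+bx)^+$ and $\beta(x)=(\nu-bx)^+$, with $\nu,b\ge0$. The values of $\beta$ at negative potentials are discussed in Section~\ref{sec:boundary}.

If $(X(t))$ is the membrane potential, the postsynaptic train is
\[
\cM=\{t>0:\ (t,y)\in\cP\text{ for some }y\le\beta(X(t-))\}.
\]
All potentials below jump only at points of $\cN$, so $X(t-)$ may be replaced by $X(t)$ in this definition.

\subsection{Pairing schemes}

Fix $B_1,B_2\in\R$, $\gamma_1,\gamma_2>0$ and $\mathbf K=(K_{ij})\in\{0,1\}^4$, and put $\gamma=\min(\gamma_1,\gamma_2)$. It is convenient to start with a prescribed weight, given by an arbitrary c\`adl\`ag function $V:\R_+\to\R$. The fast variables $U=(X,Z_1,Z_2)$ \emph{driven by} $V$ solve
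\begin{equation}\label{eq:fast}
\left\{
\begin{aligned}
\diff X(t)&=-X(t)\diff t+V(t-)\cN(\diff t),\\
\diff Z_1(t)&=-\gamma_1Z_1(t)\diff t+B_1\cN(\diff t)-Z_1(t-)\,(K_{11}\cN+K_{12}\cM)(\diff t),\\
\diff Z_2(t)&=-\gamma_2Z_2(t)\diff t+B_2\cM(\diff t)-Z_2(t-)\,(K_{21}\cN+K_{22}\cM)(\diff t).
\end{aligned}
\right.
\end{equation}
These equations are solved path by path: first $X$, then $\cM$, then the traces $Z_1$ and $Z_2$. We write $\|U\|=|X|+|Z_1|+|Z_2|$. The \emph{cumulated update} is
\begin{equation}\label{eq:F}
F(t)=\int_{(0,t]}Z_1(u-)\cM(\diff u)+\int_{(0,t]}Z_2(s-)\cN(\diff s).
\end{equation}
The all-to-all, nearest neighbor symmetric and nearest neighbor symmetric reduced schemes are obtained when $\mathbf K$ is the zero matrix, the identity matrix and the matrix of ones, respectively. In all cases the plasticity curve is
\[
\Phi(t)=B_1e^{-\gamma_1t}\ind{t\ge0}+B_2e^{\gamma_2t}\ind{t<0}.
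\]

Our estimates involve two stationary processes that depend only on $\cN$,
\[
Y(t)=\sum_{s\in\cN,\,s\le t}e^{-(t-s)},\qquad \Psi(t)=\sum_{s\in\cN}|\Phi(t-s)|.
\]
They have finite means and are almost surely locally bounded. We fix a constant $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\kappa\ge 2L\,\E[Y(0)\Psi(0)]
=2L\left(\lambda^2\left(\frac{|B_1|}{\gamma_1}+\frac{|B_2|}{\gamma_2}\right)+\frac{\lambda|B_1|}{1+\gamma_1}\right).
\end{equation}
The equality is Campbell's formula $\E[\int g\diff\cN\int \tilde g\diff\cN]=\lambda^2\int g\int \tilde g+\lambda\int g\tilde g$.

\subsection{The slow-fast system}

Fix an initial state $U(0)\in\R^3$ and an initial weight $w_0\in\R$. For $\eps>0$, the plastic synapse is obtained by feeding the updates back into~\eqref{eq:fast}:
\begin{equation}\label{eq:slow}
V(t)=w_0+\eps F(t),\qquad W_\eps(t)=V(t/\eps).
\end{equation}
Between two consecutive points of $\cN$ the potential simply decays, so $\cM$ has finitely many points there. Equations \eqref{eq:fast}, \eqref{eq:F} and~\eqref{eq:slow} thus have a unique solution on $\R_+$, built one spike at a time. The process $(U(t/\eps),W_\eps(t))$ is the scaled system of Appendix~C of~\cite{RV}.

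\section{Results}

All proofs that are not given immediately are in Appendix~\ref{app:proofs}.

\subsection{The cost of a postsynaptic spike is controlled by the input}

For a finite set $A\subset(0,t]\setminus\cN$, let $S_t(A)$ be the value of $F(t)$ when $Z_1(0)=Z_2(0)=0$ and $\cM$ is replaced by $A$ in~\eqref{eq:fast} and~\eqref{eq:F}.

\begin{lemma}[Pairing Inequality]\label{lem:pair}
For every $\mathbf K\in\{0,1\}^4$ and all such sets $A$ and $A'$,
\begin{equation}\label{eq:pair}
|S_t(A)-S_t(A')|\le\sum_{u\in A\triangle A'}\Psi(u).
\end{equation}
Moreover, every solution of~\eqref{eq:fast} satisfies
\begin{equation}\label{eq:init}
|F(t)-S_t(\cM\cap(0,t])|\le\|U(0)\|\sum_{u\in(\cN\cup\cM)\cap(0,t]}e^{-\gamma u}.
\end{equation}
\end{lemma}

\subsection{A nearly constant weight has a nearly constant drift}

We first define the averaged drift. The next statement contains Proposition~1 of~\cite{RV}, and we prove it as well.

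\begin{proposition}[Equilibrium at a Fixed Weight]\label{prop:eq}
For each $w\in\R$, the Markov process~\eqref{eq:fast} with $V\equiv w$ has a unique invariant probability $\Pi_w$ on $\R^3$. It is carried by $\R_+\times\R^2$ if $w\ge0$. The variables $Z_2$ and $\beta(X)Z_1$ are integrable under $\Pi_w$, so that
\[
f(w)=\E_{\Pi_w}[\lambda Z_2+\beta(X)Z_1]
\]
is well defined.
\end{proposition}

\begin{proposition}[Uniform Law of Large Numbers]\label{prop:lln}
Fix $w\in\R$ and $\delta,r\ge0$. There is a non-decreasing process $(\rho(t))$, a function of the noise alone, with the following properties almost surely. First, $\rho(t)/t\to0$ as $t\to\infty$. Second,
\begin{equation}\label{eq:lln}
|F(t)-tf(w)|\le\kappa\delta t+\rho(t)
\end{equation}
simultaneously for all $t\ge0$, all initial states with $\|U(0)\|\le r$, and all c\`adl\`ag functions $V$ with $|V-w|\le\delta$ on $[0,t)$.
\end{proposition}

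\begin{corollary}\label{cor:lip}
For all $w,w'\in\R$, $|f(w)-f(w')|\le\kappa|w-w'|$.
\end{corollary}

\begin{proof}
Take $V\equiv w'$ and $U(0)=0$. Apply~\eqref{eq:lln} at $w$ with $\delta=|w-w'|$, and at $w'$ with $\delta=0$. Divide by $t$ and let $t\to\infty$.
\end{proof}

\medskip
\noindent{\bf Discussion.}
The exceptional null set in Proposition~\ref{prop:lln} depends neither on $V$ nor on $U(0)$. Both may therefore depend on the noise in any way, and~\eqref{eq:lln} applies to the feedback~\eqref{eq:slow}.

For the all-to-all scheme at an excitatory synapse with $B_1,B_2\ge0$, the slope of $f$ on $\R_+$ computed in~\cite{RV} is half the right-hand side of~\eqref{eq:kappa}. The Lipschitz bound is thus within a factor of two of the true value in that case.

\subsection{Averaging holds on every bounded time interval}

By Corollary~\ref{cor:lip}, the equation
\begin{equation}\label{eq:ode}
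\frac{\diff\bar w}{\diff t}(t)=f(\bar w(t))=\E_{\Pi_{\bar w(t)}}[\lambda Z_2+\beta(X)Z_1],\qquad \bar w(0)=w_0,
\end{equation}
has a unique solution, defined on all of $\R_+$.

\begin{theorem}[Averaging Principle]\label{th:main}
Let $\beta:\R\to\R_+$ be Lipschitz, $\mathbf K\in\{0,1\}^4$, $B_1,B_2\in\R$ and $\lambda,\gamma_1,\gamma_2>0$. For every initial condition $(U(0),w_0)\in\R^4$ and all $T,\eta>0$,
\[
\lim_{\eps\to0}\P\left(\sup_{0\le t\le T}|W_\eps(t)-\bar w(t)|>\eta\right)=0.
\]
In particular $(W_\eps(t),\,t\ge0)$ converges in distribution to the solution of~\eqref{eq:ode}.
\end{theorem}

This is Theorem~1 of~\cite{RV}, with $S_0=+\infty$.

\subsection{Synapses whose weight reaches zero}\label{sec:boundary}

The equations of the model do not keep the weight non-negative, and the simulations of~\cite{RV} are stopped when it reaches $0$. Theorem~\ref{th:main} covers this convention too. Let
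\[
\sigma_\eps=\inf\{t\ge0:W_\eps(t)\le0\},\qquad \sigma=\inf\{t\ge0:\bar w(t)\le0\}.
\]

\begin{corollary}\label{cor:zero}
If $w_0>0$, then $\sigma>0$ and $\P(\sigma_\eps>T)\to1$ for every $T<\sigma$. Moreover, the absorbed process $(W_\eps(t)\ind{t<\sigma_\eps})$ converges to $(\bar w(t\wedge\sigma))$ in probability, uniformly on bounded intervals.
\end{corollary}

When $X(0)\ge0$, the potential is non-negative up to time $\sigma_\eps$. For $w_0>0$, the convergence on $[0,\sigma)$ then depends neither on the values of $\beta$ on $(-\infty,0)$ nor on the rule applied from time $\sigma_\eps$ onwards.

\section{Conclusion}

For the pair-based model of~\cite{RV}, the averaging principle follows from a deterministic inequality on pairs of spikes and from the ergodic theorem. Expectations are taken only of explicit functions of the noise that do not involve the feedback. This is why the unbounded rates and updates cause no difficulty. A single estimate, Relation~\eqref{eq:lln}, gives both the well-posedness of the limiting equation and the convergence to it.

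Besides the Lipschitz property of $\beta$, the proof uses two features of the model: postsynaptic spikes do not act on the potential, and the updates are sums over pairs. The general theorem of~\cite{RVavg} allows a drop of potential after a spike and other plasticity rules, for some of which the weight blows up in finite time. We make no claim about that larger class.

\begin{thebibliography}{99}

\bibitem{BM} P.~Br\'emaud and L.~Massouli\'e, \emph{Stability of nonlinear Hawkes processes}, Annals of Probability \textbf{24} (1996), 1563--1588.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 2nd ed., Springer, 1998.

\bibitem{Helson} P.~Helson, \emph{A new stochastic STDP rule in a neural network model}, arXiv:1706.00364 (2017).

\bibitem{KSV} V.~Kagan, E.~Strickler and D.~Villemonais, \emph{Averaging principle for jump processes depending on fast ergodic dynamics}, arXiv:2510.21284 (2025).

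\bibitem{KGH} R.~Kempter, W.~Gerstner and J.~L. van Hemmen, \emph{Hebbian learning and spiking neurons}, Physical Review E \textbf{59} (1999), 4498--4514.

\bibitem{Kurtz} T.~G. Kurtz, \emph{Averaging for martingale problems and stochastic approximation}, in Applied Stochastic Analysis, Springer, 1992, 186--209.

\bibitem{KY} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed., Springer, 2003.

\bibitem{MDG} A.~Morrison, M.~Diesmann and W.~Gerstner, \emph{Phenomenological models of synaptic plasticity based on spike timing}, Biological Cybernetics \textbf{98} (2008), 459--478.

\bibitem{RVavg} Ph.~Robert and G.~Vignoud, \emph{Averaging principles for Markovian models of plasticity}, Journal of Statistical Physics \textbf{183} (2021), no.~3; arXiv:2010.08790.

\bibitem{RV} Ph.~Robert and G.~Vignoud, \emph{On the spontaneous dynamics of synaptic weights in stochastic models with pair-based STDP}, arXiv:2111.07919 (2021).

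\bibitem{RVscal} Ph.~Robert and G.~Vignoud, \emph{Stochastic models of neural plasticity: a scaling approach}, arXiv:2106.04845 (2021).

\bibitem{RVmod} Ph.~Robert and G.~Vignoud, \emph{Stochastic models of neural synaptic plasticity}, SIAM Journal on Applied Mathematics \textbf{81} (2021), 1821--1846; arXiv:2010.08195.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We use two textbook results.
\begin{itemize}
\item \emph{Compensation formula.} The integral of a non-negative predictable function with respect to $\cN$, resp.\ $\cP$, has the same expectation as its integral with respect to $\lambda\diff t$, resp.\ $\diff t\diff y$. For $\cP$, this also holds for a non-negative integrand determined by the whole of $\cN$, by independence. In particular, a region that is determined by $\cN$ and has finite area contains finitely many points of $\cP$ almost surely.
\item \emph{Ergodic theorem.} Let $G$ be a non-negative random measure on $\R$, given by a measurable function of the noise that commutes with time shifts. If $\E[G((0,1])]<\infty$, then $G((0,t])/t\to\E[G((0,1])]$ almost surely. For integer $t$ this is Birkhoff's theorem, since the pieces of the noise on successive unit time intervals are i.i.d. Monotonicity extends it to real $t$.
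\end{itemize}
Both extend to the integrable signed case by taking positive and negative parts.

\subsection{Pairing inequality}

For an interval $I$ and $i\in\{1,2\}$, let
\[
\chi_i(I)=\ind{K_{i1}\cN(I)+K_{i2}\cM(I)=0}
\]
be the indicator that no spike of $I$ resets $Z_i$. By induction over the spikes,
\begin{equation}\label{eq:traces}
\begin{aligned}
Z_1(t)&=Z_1(0)e^{-\gamma_1t}\chi_1((0,t])+B_1\sum_{s\in\cN\cap(0,t]}e^{-\gamma_1(t-s)}\chi_1((s,t]),\\
Z_2(t)&=Z_2(0)e^{-\gamma_2t}\chi_2((0,t])+B_2\sum_{u\in\cM\cap(0,t]}e^{-\gamma_2(t-u)}\chi_2((u,t]).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Insert~\eqref{eq:traces} in~\eqref{eq:F}. The terms containing $Z_1(0)$ and $Z_2(0)$ give~\eqref{eq:init}. With $A$ in place of $\cM$, group the other terms by presynaptic spike:
\[
S_t(A)=\sum_{s\in\cN\cap(0,t]}\bigl(B_1a_1(s,A)+B_2a_2(s,A)\bigr),
\]
where
\[
a_1(s,A)=\sum_{u\in A,\,u>s}e^{-\gamma_1(u-s)}\chi_1((s,u)),\quad
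a_2(s,A)=\sum_{u\in A,\,u<s}e^{-\gamma_2(s-u)}\chi_2((u,s)).
\]
Fix $s$, and define two non-negative functions that do not depend on $A$,
\[
\phi_1(u)=e^{-\gamma_1(u-s)}\ind{u>s,\ K_{11}\cN((s,u))=0},\quad
\phi_2(u)=e^{-\gamma_2(s-u)}\ind{u<s,\ K_{21}\cN((u,s))=0}.
\]
If $K_{i2}=0$, then $a_i(s,A)=\sum_{u\in A}\phi_i(u)$. If $K_{i2}=1$, only the point of $A$ nearest to $s$ on the relevant side can contribute. On that side $\phi_i$ is non-increasing in the distance to $s$, so $a_i(s,A)=\max_{u\in A}\phi_i(u)$, with $\max\emptyset=0$. For a sum and for a maximum alike,
\[
|a_i(s,A)-a_i(s,A')|\le\sum_{u\in A\triangle A'}\phi_i(u).
\]
Since $|B_1|\phi_1(u)+|B_2|\phi_2(u)\le|\Phi(u-s)|$, summing over $s$ gives~\eqref{eq:pair}.
\end{proof}

\subsection{Equilibrium at a fixed weight}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
We start the system at time $-\infty$. Put $X^w=wY$, and let $\cM^w$ be the set of times $u\in\R$ of the points $(u,y)\in\cP$ with $y\le\beta(wY(u))$. This set is stationary, with intensity at most $\beta(0)+L|w|\lambda$. Define $Z_1^w$ and $Z_2^w$ by~\eqref{eq:traces}, with $\cM^w$ in place of $\cM$, with no initial terms, and with sums over $(-\infty,t]$. Because $\cN$ and $\cM^w$ have finite intensities, these sums have finite means even without the factors $\chi_i$.

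The process $U^w=(X^w,Z_1^w,Z_2^w)$ is stationary and solves~\eqref{eq:fast} with $V\equiv w$. Its value at time $0$ is independent of the noise at positive times. The law $\Pi_w$ of $U^w(0)$ is therefore invariant, and $X^w\ge0$ if $w\ge0$. We have seen that $Z_2^w(0)$ is integrable, and
\[
\beta(X^w(0))\,|Z_1^w(0)|\le\bigl(\beta(0)+L|w|Y(0)\bigr)\Psi(0)
\]
is integrable by~\eqref{eq:kappa}.

For uniqueness, let $U$ solve~\eqref{eq:fast} with $V\equiv w$, the same noise and any fixed initial state. Then $X(t)-X^w(t)=e^{-t}(X(0)-X^w(0))$. The region between the graphs of $\beta(X)$ and $\beta(X^w)$ over $\R_+$ is thus determined by $\cN$ and has finite area. Hence $\cM$ and $\cM^w$ agree after some finite time. From then on, $Z_i-Z_i^w$ decays at rate $\gamma_i$, and each spike leaves it unchanged or sets it to $0$. So $U(t)-U^w(t)\to0$ almost surely, and $U(t)$ converges in distribution to $\Pi_w$ from every initial state. By dominated convergence, any invariant probability equals $\Pi_w$.
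\end{proof}

\subsection{Uniform law of large numbers}

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
Put
\[
d(u,y)=|y-\beta(wY(u))|-L\delta Y(u).
\]
Let $\cD$ be the set of times of the points $(u,y)\in\cP$ with $d(u,y)\le0$. These points lie in a strip of height at most $2L\delta Y(u)$, so $\cD$ is stationary with finite intensity. Let $\cD'$ be the set of times $u>0$ of the points of $\cP$ with
\[
0<d(u,y)\le L\bigl(r+|w|Y(0)\bigr)e^{-u}.
\]
This region is determined by $\cN$ and has finite area, so $\cD'$ is almost surely finite.

Let $t$, $V$ and $U(0)$ be as in the statement. For $0\le u\le t$,
\[
X(u)-wY(u)=e^{-u}\bigl(X(0)-wY(0)\bigr)+\sum_{s\in\cN\cap(0,u]}\bigl(V(s-)-w\bigr)e^{-(u-s)},
\]
and consequently
\[
|\beta(X(u))-\beta(wY(u))|\le L\delta Y(u)+L\bigl(r+|w|Y(0)\bigr)e^{-u}.
\]
If a point $(u,y)\in\cP$ with $0<u\le t$ gives a spike in exactly one of $\cM$ and $\cM^w$, then $y$ lies between $\beta(X(u))$ and $\beta(wY(u))$. Thus
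\[
(\cM\triangle\cM^w)\cap(0,t]\subset\cD\cup\cD'.
\]
Let $F^w$ be the cumulated update~\eqref{eq:F} of $U^w$. Apply~\eqref{eq:init} to $U$ and to $U^w$, and then~\eqref{eq:pair}. We get
\begin{equation}\label{eq:compare}
|F(t)-F^w(t)|\le H(t)+\xi,
\end{equation}
where $H(t)=\sum_{u\in\cD\cap(0,t]}\Psi(u)$ and
\[
\xi=\sum_{u\in\cD'}\Psi(u)+\bigl(r+\|U^w(0)\|\bigr)\sum_{\substack{u\in\cN\cup\cM^w\cup\cD\cup\cD'\\ u>0}}e^{-\gamma u}.
\]
The variable $\xi$ is almost surely finite, because $\cD'$ is finite and the other three sets have finite intensities. None of $F^w$, $H$ and $\xi$ depends on $V$ or on $U(0)$.

The compensation formula and Proposition~\ref{prop:eq} show that $F^w$ has integrable variation on $(0,1]$, and that
\[
\E[F^w(1)]=\E\bigl[\beta(X^w(0))Z_1^w(0)+\lambda Z_2^w(0)\bigr]=f(w).
\]
Since the strip and $\Psi$ are determined by $\cN$, we also have
\[
\E[H(1)]\le2L\delta\,\E[Y(0)\Psi(0)]\le\kappa\delta.
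\]
By the ergodic theorem, the locally bounded function
\[
g(s)=|F^w(s)-sf(w)|+\bigl(H(s)-\kappa\delta s\bigr)^+
\]
is almost surely $o(s)$. Hence $\rho(t)=\xi+\sup_{0\le s\le t}g(s)$ is almost surely $o(t)$, and~\eqref{eq:lln} follows from~\eqref{eq:compare}.
\end{proof}

\subsection{Averaging principle}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $c=1+\sup_{t\le T}|f(\bar w(t))|$. For an integer $n>4\kappa T$ and $0\le k\le n$, put
\[
h=T/n,\qquad t_k=kh,\qquad \eta_k=ch\,(1-4\kappa h)^{-k}.
\]
As $n\to\infty$ we have $\eta_n\sim cTe^{4\kappa T}/n$, so we can fix $n$ with $\eta_n\le\eta$. Let $E_k$ be the event that $|W_\eps-\bar w|\le\eta_k$ on $[0,t_k]$. Since $E_0$ always holds, it is enough to show that $\P(E_k\setminus E_{k+1})\to0$ for each $k<n$. Fix such a $k$ and put $a=t_k/\eps$.

\smallskip
\emph{The state at the start of the step.}
Let $R=\eta+\sup_{t\le T}|\bar w(t)|$ and
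\[
\ell(u)=\beta(0)+L\bigl(|X(0)|+RY(u)\bigr).
\]
On $E_k$, for $0\le u\le a$, we have $|X(u)|\le|X(0)|+RY(u)$, and so $\beta(X(u))\le\ell(u)$. By~\eqref{eq:traces}, on $E_k$,
\[
\|U(a)\|\le\|U(0)\|+RY(a)+\Psi(a)+|B_2|\sum_{\substack{(u,y)\in\cP\\ u\le a,\ y\le\ell(u)}}e^{-\gamma_2(a-u)}.
\]
The right-hand side has a finite mean $m$, which by stationarity does not depend on $\eps$. Hence, for every $r>0$,
\begin{equation}\label{eq:start}
\P\bigl(E_k\cap\{\|U(a)\|>r\}\bigr)\le m/r.
\end{equation}

\smallskip
\emph{One step of Euler's scheme.}
Let $\rho$ be given by Proposition~\ref{prop:lln} for $w=\bar w(t_k)$, $\delta=2\eta_{k+1}$ and $r$. Let $\rho_a$ be the same function of the noise shifted by $a$. It has the law of $\rho$, since $a$ is deterministic.

Suppose that $E_k\setminus E_{k+1}$ occurs and that $\|U(a)\|\le r$. Then
\[
\tau=\inf\{t\ge t_k:|W_\eps(t)-\bar w(t)|>\eta_{k+1}\}
\]
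is at most $t_{k+1}$, and $|W_\eps(\tau)-\bar w(\tau)|\ge\eta_{k+1}$ by right-continuity. On $[t_k,\tau)$,
\[
|W_\eps-\bar w(t_k)|\le\eta_{k+1}+ch\le\delta.
\]
The process $U(a+\cdot)$ solves~\eqref{eq:fast} for the shifted noise and the weight $V(a+\cdot)$. Apply~\eqref{eq:lln} to it at time $(\tau-t_k)/\eps$ and multiply by $\eps$:
\[
\bigl|W_\eps(\tau)-W_\eps(t_k)-(\tau-t_k)f(\bar w(t_k))\bigr|\le2\kappa h\eta_{k+1}+\eps\rho_a(h/\eps).
\]
On the other hand, Equation~\eqref{eq:ode} and Corollary~\ref{cor:lip} give
\[
\bigl|\bar w(\tau)-\bar w(t_k)-(\tau-t_k)f(\bar w(t_k))\bigr|\le\kappa ch^2\le\kappa h\eta_{k+1}.
\]
Therefore
\[
\eta_{k+1}\le|W_\eps(\tau)-\bar w(\tau)|\le\eta_k+3\kappa h\eta_{k+1}+\eps\rho_a(h/\eps).
\]
Since $\eta_k=(1-4\kappa h)\eta_{k+1}$, this forces $\eps\rho_a(h/\eps)\ge\kappa h\eta_{k+1}$. Together with~\eqref{eq:start}, we obtain
\[
\P(E_k\setminus E_{k+1})\le\frac mr+\P\bigl(\eps\rho(h/\eps)\ge\kappa h\eta_{k+1}\bigr).
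\]
The last probability tends to $0$ with $\eps$, because $\rho(t)/t\to0$ almost surely. Letting $r\to\infty$ completes the proof.
\end{proof}

\subsection{Absorption at zero}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
By continuity, $\sigma>0$ and $\bar w$ has a positive minimum on $[0,T]$ for $T<\sigma$. Theorem~\ref{th:main} then gives the first assertion, and also the second one if $\sigma=\infty$.

Suppose that $\sigma<\infty$. A solution of a scalar autonomous Lipschitz equation is monotone, so $\bar w$ is non-increasing and $\bar w(t\wedge\sigma)=\bar w(t)^+$. For $t<\sigma_\eps$ we have $W_\eps(t)>0$, hence $|W_\eps(t)-\bar w(t)^+|\le|W_\eps(t)-\bar w(t)|$. For $t\ge\sigma_\eps$, since $W_\eps(\sigma_\eps)\le0$,
\[
\bar w(t)^+\le\bar w(\sigma_\eps)^+\le|W_\eps(\sigma_\eps)-\bar w(\sigma_\eps)|.
\]
On any interval $[0,T]$, the uniform distance between the absorbed processes is thus at most $\sup_{t\le T}|W_\eps(t)-\bar w(t)|$, and Theorem~\ref{th:main} applies.
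\end{proof}

\end{document}
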